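# Spectral Compressed Sensing through an Unknown Quantizer: Minimax Rates and Recovery without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a superposition of $K$ complex sinusoids of length $n$ from $m$ noisy Gaussian measurements that have passed through an unknown quantizer. For the sign quantizer and frequencies separated by $4/n$, Fu and Chi obtained an error of order $(1+\sigma)\sqrt{K\log n/m}$, where $\sigma$ is the noise level. We give a polynomial-time algorithm that needs no separation, handles any bit depth, and is told neither $K$, nor $\sigma$, nor the quantizer. For signs, its error is of order $\sqrt{\sigma(1+\sigma)d/m}+d/m$ with $d=K\log(en/K)$. We also determine, up to universal constants, the minimax error for balanced quantizers with $2\le L\le m$ levels at every noise level, for both known and unknown thresholds. Not knowing the thresholds costs only a constant factor precisely when $L\lesssim d$ or $\sigma\gtrsim1/m$. Without noise and with $L\gg d$, it raises the error from $d/(mL)$ to $m^{-1}\sqrt{d/(L\log(L/d))}$.

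## I. Introduction

A wideband receiver must divide its resources between the number of samples it takes and the number of bits it keeps from each. Compressed sensing lowers the first cost when the spectrum is sparse, and coarse quantization lowers the second. The decoder then faces two difficulties. The frequencies lie on no grid and may be arbitrarily close. The thresholds of the converter and the noise level may also be unknown.

Fu and Chi [1] applied atomic norm soft thresholding to a linear surrogate of the signal. Their main guarantee [1, Theorem 2] concerns a unit-norm signal whose frequencies are separated by $4/n$, observed through the sign quantizer. After rescaling, their estimate has error

$$
O\Big((1+\sigma)\sqrt{K\log n/m}\Big) \tag{1}
$$

with high probability. This bound stops improving once $\sigma<1$, and it says nothing about additional bits. They also ask for estimation-theoretic bounds that assume little knowledge of the quantizer. This paper strengthens (1) and answers that question in the minimax sense.

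### A. Our Contributions

Let $d=K\log(en/K)$, and let $p$ be the probability of the most likely quantizer output. Theorem 2 gives one algorithm, with no tuning parameters, whose error on every $K$-sparse spectral signal is at most of order

$$
\sqrt{\frac dm(\sigma+p)\Big(\sigma+\frac1m\Big)}+\frac dm\Big(p+\frac1m\Big). \tag{2}
$$

No separation is required. If the signal is not sparse, its distance to the sparse signals is added to (2). For signs, (2) is never of larger order than (1), and at high signal-to-noise ratio (SNR) it decays as $1/m$ instead of $1/\sqrt m$. It decreases further as the quantizer becomes finer.

Theorem 1 gives the exact minimax rates for known and unknown thresholds. They show that (2) is optimal except when $L\gg d$ and $\sigma\ll1/m$. In that regime a second loss function gains the square root of a logarithm and is optimal (Theorem 3).

### B. Related Work

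The proof of (1) rests on the denoising theory of [2], from which it inherits the separation condition. Ostrovskii [3] removed separation for unquantized denoising, with squared error $O(\sigma^2K\log(en)\log^2(eK)\log(en/K))$.

Fast rates are known for vectors that are sparse in a fixed basis. For signs, the noiseless rate is $K/m$ up to logarithms [4]. Matsumoto and Mazumdar [5] obtained $\widetilde O(\sqrt{\sigma(1+\sigma)K/m}+K/m)$ by iterative hard thresholding, and related lower bounds appear in [6]. Chen and Maleki [7] treated model error. Chen and Yuan [8] obtained $\widetilde O(K/(mL))$ for known dithered quantizers without noise. These algorithms project onto the signal set, a step that those works do not supply for continuous frequencies. Our bounds cover such frequencies and unknown thresholds, and contain no extra logarithmic factors.

For unknown nonlinearities, the guarantees in [9], [10], [11] decay no faster than $m^{-1/2}$. A fast rate with one unknown threshold appears in a different model in [12]. We know of no earlier determination of the minimax rate with a growing number of unknown thresholds, even in a fixed basis.

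Several of our tools adapt existing ideas. Our loss is a form of Kruskal's monotone regression criterion [13], and atomic norms are due to [14]. Convex minimization over shrinking regions follows [15], and alternating it with an approximate projection follows [16]. Our rounding step uses the linearization of Sanathanan and Koerner [17], with an analysis inspired by the use of Forster's radial isotropic position in [18]. The logarithmic gain is an instance of a phenomenon studied by Woodroofe [19] for densities that vanish linearly at an endpoint.

### C. Paper Organization and Notations

Section II states the model and Section III the minimax rates. Section IV presents the algorithm and its guarantee, Section V gives two extensions, and Section VI concludes. All proofs are in the appendices.

We write $j=\sqrt{-1}$ and identify $\mathbb C^n$ with $\mathbb R^{2n}$, with inner product $\langle u,v\rangle=\Re(u^{\mathsf H}v)$ and norm $\|\cdot\|$. The Gaussian width of a set is $W(\mathcal D)=\mathbb E\sup_{v\in\mathcal D}|\langle\gamma,v\rangle|$, where $\gamma$ is a real standard Gaussian vector. The letters $c,C$ denote positive universal constants that may differ between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants.

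## II. Problem Formulation

For $1\le K\le n$, let

$$
\Sigma_K=\Big\{\sum_{k=1}^Kc_kv(f_k):c_k\in\mathbb C,\ f_k\in[0,1)\Big\},\qquad v(f)=(e^{j2\pi ft})_{t=0}^{n-1}.
$$

The signal $x^\star\in\mathbb C^n$ is fixed. An unknown quantizer hides its scale, so we take $\|x^\star\|=1$. As in [1], we observe $A=[a_1,\dots,a_m]^{\mathsf H}$ and

$$
y_i=\mathcal Q(\Re z_i)+j\mathcal Q(\Im z_i),\qquad z_i=a_i^{\mathsf H}x^\star+\sigma\eta_i,
$$

where the entries of $A$ and the $\eta_i$ are independent $\mathcal{CN}(0,1)$ variables. The SNR is $1/\sigma^2$, and $\sigma=0$ is allowed.

The quantizer $\mathcal Q:\mathbb R\to\mathbb R$ is any nondecreasing function with

$$
p:=\sup_\omega\mathbb P\big(\mathcal Q(\Re z_1)=\omega\big)\le3/4 .
$$

The sign quantizer has $p=1/2$. The class $\mathfrak Q_L$ of *balanced* quantizers consists of those that split $\mathbb R$ into $L$ intervals, each of probability between $1/(2L)$ and $3/(2L)$, and output the index of the interval.

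Our algorithms use only $q_i=\Re y_i$, while the lower bounds allow all of $y$. The map $Bu=\sqrt2\,\Re(Au)$ is a real standard Gaussian $m\times2n$ matrix. Each $q_i$ is the same nondecreasing function of $g_i+\sigma\xi_i$, where $g=Bx^\star$ and $\xi=\sqrt2\,\Re\eta$ are independent standard Gaussian vectors.

## III. Minimax Bounds and Trade-offs

For a class $\mathfrak Q$ of quantizers, let $R(\mathfrak Q)$ be the infimum of all $t$ for which some estimator $\hat x(A,y)$ satisfies

$$
\mathbb P(\|\hat x-x^\star\|>t)\le1/4\quad\text{for all unit }x^\star\in\Sigma_K\text{ and all }\mathcal Q\in\mathfrak Q.
$$

The estimator may depend on $K$, $\sigma$ and $\mathfrak Q$. Define

$$
\mathcal E_{\rm kn}=\sqrt{\frac dm\,\sigma\Big(\sigma+\frac1L\Big)}+\frac d{mL},\qquad
\mathcal E_{\rm un}=\frac1m\sqrt{\frac{d}{L\log(e+1/\kappa)}},\qquad
\kappa=m\sigma+\sqrt{\frac dL}.
$$

**Theorem 1.** *Let $2\le K\le n$, $2\le L\le m$, $\sigma\ge0$ and $m\ge Cd$. For every known quantizer $\mathcal Q\in\mathfrak Q_L$,*

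$$
R(\{\mathcal Q\})\asymp\min\{1,\mathcal E_{\rm kn}\}.
$$

*When the quantizer is unknown,*

$$
R(\mathfrak Q_L)\asymp\min\{1,\mathcal E_{\rm kn}+\mathcal E_{\rm un}\}.
$$

The proof is in Appendix F. Both rates are attained by the algorithms below.

### A. The Cost of an Unknown Quantizer

If $\kappa\gtrsim1$, then $\mathcal E_{\rm un}\lesssim\mathcal E_{\rm kn}$. If $\kappa\le1$, then $\mathcal E_{\rm kn}/\mathcal E_{\rm un}\lesssim\sqrt{\kappa\log(e+1/\kappa)}$, which tends to zero with $\kappa$. Calibration therefore changes the order of the error exactly when $L\gg d$ and $\sigma\ll1/m$. For example, with $\sigma=0$ and $L=m$, the two rates are $d/m^2$ and $\sqrt{d/(m^3\log(m/d))}$.

Informally, one sample near a known threshold constrains the signal. An unknown threshold can absorb the movement of one sample, so a nearby sample is needed on each side.

### B. Bit Depth versus Sample Complexity

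Take a known quantizer with $L=2^b$, and fix the budget $mb$. Within the range of Theorem 1, $\mathcal E_{\rm kn}$ is minimized up to a constant factor by $b=\lceil\log_2(2+1/\sigma)\rceil$. This gives a minimax form of the change of regime between low and high SNR reported in [1], [20].

## IV. Localized Atomic Norm Recovery for Unknown Quantizers

The algorithm alternates between a convex program that reduces the error and a rounding step that restores a simple form for the iterate.

### A. An Atomic Norm for Piecewise Monotone Spectra

Let $\omega_i=e^{-j2\pi i/n}$ for $0\le i<n$, and let $(\mathcal Fu)_i=n^{-1/2}\sum_tu_t\omega_i^t$. Denote by $\mathcal R_k$ the set of $u$ with $(\mathcal Fu)_i=P(\omega_i)/Q(\omega_i)$ for polynomials $P,Q$ of degree at most $k$, where $Q$ vanishes at no $\omega_i$.

Put $J=\min\{60K,2n\}$. Let $\mathcal M$ be the set of $u$ for which the concatenated sequence $(\Re\mathcal Fu,\Im\mathcal Fu)\in\mathbb R^{2n}$ splits into $J$ consecutive monotone runs. Let $\|\cdot\|_{\mathcal A}$ be the norm whose unit ball is the convex hull of the unit vectors of $\mathcal M$.

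**Lemma 1.** *If $u\in\mathcal R_{4K}$ and $x\in\Sigma_K$, then $\|u-x\|_{\mathcal A}=\|u-x\|$. The unit ball of $\|\cdot\|_{\mathcal A}$ has Gaussian width $O(\sqrt d)$ and a second-order cone representation of size polynomial in $n$.*

### B. Rational Rounding

The procedure $\mathrm{Round}(u,\delta)$ returns $u$ if $2K>n$, since then $\mathcal R_{4K}=\mathbb C^n$. Otherwise it sets $s=\mathcal Fu/\delta$, starts with weights $\beta_i=1$, and repeats the following steps.

1. On pairs $(P,Q)$ of polynomials of degree less than $2K$, compute an orthonormal basis $(P_k,Q_k)_{k\le4K}$ for the positive definite form
$$
H(P,Q)=\sum_i\beta_i\Big(|s_iQ(\omega_i)-P(\omega_i)|^2+\frac1n|Q(\omega_i)|^2\Big).
$$
2. Set $U_i=\sum_k|Q_k(\omega_i)|^2$, $V_i=\sum_k|s_iQ_k(\omega_i)-P_k(\omega_i)|^2$ and $S=\sum_iV_i/U_i$.
3. If $S\le100$, return the vector $u'$ with $(\mathcal Fu')_i=\delta\,U_i^{-1}\sum_kP_k(\omega_i)\overline{Q_k(\omega_i)}$. Otherwise add $1/(SU_i)$ to each $\beta_i$.

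It reports failure after $CK^2\log(n(2+\|s\|))$ repetitions.

**Lemma 2.** *Any returned vector satisfies $u'\in\mathcal R_{4K}$ and $\|u'-u\|\le10\delta$. The procedure does not fail if $\|u-x\|\le\delta$ for some $x\in\Sigma_K$.*

Lemmas 1 and 2 are proved in Appendices C and D.

### C. Recovery from Quantized Measurements

The labels determine the closed convex cone

$$
\mathcal C=\{b\in\mathbb R^m:b_i\le b_k\text{ whenever }q_i<q_k\}.
$$

Our loss is $F(u)=\operatorname{dist}(Bu,\mathcal C)$, which is convex and positively homogeneous. We fix the scale using

$$
\ell(u)=\langle\chi,Bu\rangle,\qquad\chi_{2i-1}=-\chi_{2i}=\frac{\operatorname{sign}(q_{2i-1}-q_{2i})}{\sqrt m}.
$$

Here $\operatorname{sign}(0)=0$, and $\chi_m=0$ if $m$ is odd.

**Algorithm 1 (given $K$).** Set $u_0=0$, $\delta_t=2^{-t}$ and $T=\lceil3\log_2m\rceil$. For $t=0,\dots,T-1$:

1. Find a feasible $\tilde u$ whose objective is within $m^{-3}$ of
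$$
\min\{F(u):\ell(u)=1,\ \|u-u_t\|_{\mathcal A}\le\delta_t\}. \tag{3}
$$
2. Compute $u'=\mathrm{Round}(\tilde u,\delta_t/22)$.
3. If both steps succeed and $\|u'-u_t\|\le2\delta_t$, set $u_{t+1}=u'$. Otherwise set $u_{t+1}=u_t$.

Return $\hat x_K=u_T/\|u_T\|$, or any unit vector if $u_T=0$.

**Algorithm 2 (no parameters).** Run Algorithm 1 on $\lfloor m/2\rfloor$ measurements for each $K=1,\dots,n$. Form $F$ and $\ell$ from another $\lfloor m/2\rfloor$ measurements. Among the candidates with $\ell(\hat x_K)>0$, return one that minimizes $F(\hat x_K)/\ell(\hat x_K)$. If there is none, return any candidate.

Algorithm 2 uses $O(n\log m)$ second-order cone programs of polynomial size and polynomially many further arithmetic operations. This is what we mean by polynomial time; we do not analyze bit complexity.

### D. Performance Guarantees

**Theorem 2.** *Let $x^\star\in\mathbb C^n$ be any unit vector, let $\sigma\ge0$, and let $\mathcal Q$ be nondecreasing with $p\le3/4$. Fix $1\le K\le n$ with $m\ge Cd$. With probability at least $1-e^{-d}$, the output of Algorithm 2 satisfies*

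$$
\|\hat x-x^\star\|\lesssim\operatorname{dist}(x^\star,\Sigma_K)+\sqrt{\frac dm(\sigma+p)\Big(\sigma+\frac1m\Big)}+\frac dm\Big(p+\frac1m\Big).
$$

The proof is in Appendix A. For the sign quantizer and any unit $x^\star\in\Sigma_K$, the theorem gives

$$
\|\hat x-x^\star\|\lesssim\sqrt{\frac{\sigma(1+\sigma)K\log(en/K)}m}+\frac{K\log(en/K)}m .
$$

By Theorem 1 this is optimal at every SNR when $K\ge2$. It keeps improving until $\sigma\asymp d/m$, whereas (1) saturates at $\sigma\asymp1$.

**Remark.** Theorem 2 allows $p=0$, which covers an unknown strictly increasing distortion. Without noise, the ordering of the measurements alone then yields error $O(d/m^2)$.

## V. Extensions to Known and to Very Fine Quantizers

Two changes of loss supply the remaining upper bounds in Theorem 1.

If the quantizer is known, let $t_i^-<t_i^+$ be the endpoints of the cell reported by $q_i$. Replace $\mathcal C$ by the polyhedral cone

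$$
\mathcal C_0=\{b:\text{there is }\alpha\ge0\text{ with }\alpha t_i^-\le b_i\le\alpha t_i^+\text{ for all }i\},
$$

omitting constraints with infinite endpoints.

If the quantizer is unknown and $\kappa$ is small, we also penalize narrow gaps between adjacent cells. For each odd $k$ such that both labels $k$ and $k+1$ occur, put

$$
\Delta_k(b)=\min_{q_i=k+1}b_i-\max_{q_i=k}b_i .
$$

Let $\varphi(t)$ equal $-4t$ for $t\le-2$, $(2-t)^2/2$ for $|t|\le2$, and $0$ for $t\ge2$. Let $\mathcal S$ be the set of scales $\mu=2^{-i}/m$, with $i\ge0$ an integer, that are at least $\sqrt\kappa/m$. Define

$$
F_1(u)=\sum_{\mu\in\mathcal S}\sum_k\varphi\big(\sqrt m\,\Delta_k(Bu)/\mu\big).
$$

Since $\Delta_k$ is concave and $\varphi$ is convex and nonincreasing, $F_1$ is convex. With this loss, (3) is again a second-order cone program.

**Theorem 3.** *Assume the conditions of Theorem 1, and let $x^\star\in\Sigma_K$ and $\mathcal Q\in\mathfrak Q_L$. Each of the following holds with probability at least $3/4$.*

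*(a) Algorithm 1 with the cone $\mathcal C_0$ has error $O(\mathcal E_{\rm kn})$.*

*(b) If $\kappa\le c_0$, a universal constant, Algorithm 1 with the loss $F_1$ has error $O(\mathcal E_{\rm un})$.*

The proof is in Appendix E.

## VI. Concluding Remarks

Neither frequency separation nor saturation at moderate SNR is inherent in recovering a spectrally sparse signal from quantized measurements. Unknown thresholds raise the order of the error only for fine quantizers at very high SNR, and Theorem 1 determines by how much.

As in [1], the guarantees concern a fixed signal. They bound the signal error and do not locate individual frequencies. We do not claim optimality for $K=1$ or $L>m$, and the estimator of Theorem 3(b) uses $K$, $L$ and $\sigma$. We have not optimized the constants or tested the algorithms numerically.

## Appendix A. Proof of Theorem 2

Here and in Appendix B, $m$ is the number of measurements used to form $F$ and $\ell$. Halving it affects only constants. Put $\nu=1/m$ for the cone $\mathcal C$ and $\nu=0$ for $\mathcal C_0$, and let

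$$
\mathcal E(D)=\sqrt{\frac Dm(\sigma+p)(\sigma+\nu)}+\frac Dm(p+\nu).
$$

The main estimate is the following lemma, proved in Appendix B.

**Lemma 3.** *There is a universal $C_1\ge3$ with the following property. Fix a compact set $\mathcal D$ of unit vectors, a vector $x'$, and numbers $D,\epsilon$ with*

$$
D\ge\max\{1,W(\mathcal D)^2\},\quad m\ge C_1D,\quad C_1\mathcal E(D)\le\epsilon\le\tfrac1{20},\quad\|x'-x^\star\|\le\tfrac\epsilon{10}.
$$

*With probability at least $1-Ce^{-D}$, we have $2\le\ell(x')\le3\sqrt m$ and*

$$
F(x'+tv)\ge F(x')+t\quad\text{for all }t\ge\epsilon,\ v\in\mathcal D\cap\ker\ell. \tag{4}
$$

Let $\mathcal D_K=\{v:\|v\|=1,\ \|v\|_{\mathcal A}\le44\}$. Lemma 1 gives $W(\mathcal D_K)\lesssim\sqrt d$. The next lemma is deterministic and holds for any loss $F$.

**Lemma 4.** *Let $\bar x\in\Sigma_K$, $\|\bar x\|\le1$, $\ell(\bar x)=1$ and $\bar\epsilon\ge m^{-3}$. Suppose that $F(\bar x+tv)>F(\bar x)+m^{-3}$ for all $t>\bar\epsilon$ and $v\in\mathcal D_K\cap\ker\ell$. Then $\|u_T-\bar x\|\le110\bar\epsilon$.*

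*Proof.* Every iterate lies in $\mathcal R_{4K}$, and $\|u_0-\bar x\|\le\delta_0$. Suppose that $\|u_t-\bar x\|\le\delta_t$ and $\delta_t\ge22\bar\epsilon$. By Lemma 1, $\bar x$ is feasible in (3), so

$$
F(\tilde u)\le F(\bar x)+m^{-3},\qquad\|\tilde u-\bar x\|_{\mathcal A}\le2\delta_t .
$$

If $\|\tilde u-\bar x\|>\delta_t/22$, the direction of $\tilde u-\bar x$ lies in $\mathcal D_K\cap\ker\ell$, contradicting the hypothesis. Hence $\|\tilde u-\bar x\|\le\delta_t/22$, and Lemma 2 gives $\|u'-\bar x\|\le11\delta_t/22=\delta_{t+1}$. In particular $u'$ is accepted.

Thus $\|u_t-\bar x\|\le\delta_t$ at the first $t$ with $\delta_t<22\bar\epsilon$, and this $t$ is at most $T$. Later steps move the iterate by at most $4\delta_t$ in total. ∎

We now prove the theorem. Take $D=C_2d$ with $C_2$ large. Choose $x'\in\Sigma_K$ with $\|x'-x^\star\|\le\operatorname{dist}(x^\star,\Sigma_K)+\mathcal E(D)$, and put

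$$
\epsilon=10\|x'-x^\star\|+C_1\mathcal E(D).
$$

The error never exceeds $2$, so we may assume $2220\epsilon\le1/20$.

Apply Lemma 3 with $\mathcal D_K$, and set $\bar x=x'/\ell(x')$ and $\bar\epsilon=\epsilon/\ell(x')$. Since $p+\nu\ge1/m$, we have $\epsilon\ge3m^{-2}$ and hence $\bar\epsilon\ge m^{-3}$. By homogeneity of $F$, Lemma 4 applies and gives $\|\ell(x')u_T-x^\star\|\le111\epsilon$. Normalization at most doubles the distance to a unit vector, so

$$
\|\hat x_K-x^\star\|\le222\epsilon. \tag{5}
$$

Next, condition on the first half of the data. Let $\mathcal D$ be the union, over $k\le n$, of the unit spheres of the real spans of $\hat x_k$ and $\hat x_K$. Then $W(\mathcal D)^2\lesssim\log(en)\le d$. Apply Lemma 3 to the second half, with center $\hat x_K$ and radius $2220\epsilon$. It shows that $\ell(\hat x_K)>0$.

The selected candidate, rescaled as $u=\hat x\,\ell(\hat x_K)/\ell(\hat x)$, satisfies $\ell(u)=\ell(\hat x_K)$ and $F(u)\le F(\hat x_K)$. By (4), $\|u-\hat x_K\|<2220\epsilon$. With (5), this gives $\|\hat x-x^\star\|\le2\|u-x^\star\|\lesssim\epsilon$. The total failure probability is at most $2Ce^{-D}\le e^{-d}$. ∎

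## Appendix B. Proof of Lemma 3

Write $x=x^\star$ and $u^\perp=u-\langle x,u\rangle x$. Let $f$ be the distance to the cone in use, so that $F(u)=f(Bu)$. It is convex, positively homogeneous and $1$-Lipschitz. Put

$$
a=(1+\sigma^2)^{-1/2},\qquad s=\sigma a,\qquad w=ag+s\xi,\qquad\zeta=sg-a\xi .
$$

Then $w,\zeta$ are independent standard Gaussian vectors and $g=aw+s\zeta$. The labels are a nondecreasing function of $w$, applied entrywise. Thus $w$ determines $\chi$ and $f$, and $f(aw)=0$. The restriction of $B$ to the orthogonal complement of $x$ is independent of $(g,\xi)$.

**Lemma 5.** *Let $0<r\le2$ and $N(r)=mr^2/((r+p)(r+\nu))$. If $\zeta'$ is standard Gaussian and independent of $w$, then $f(aw+r\zeta')\ge cr\sqrt{N(r)}$ with probability at least $1-Ce^{-cN(r)}$.*

*Proof.* Work on the scale of $w$. Call $t$ a threshold if every input below $t$ has a smaller label than every input above $t$. The label is constant on any open interval without thresholds.

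Put $\rho=r/2$, and choose a maximal $\rho$-separated set of $M$ thresholds in $[-2,2]$. Removing their closed $\rho$-neighborhoods from $(-2,2)$ leaves at most $M+1$ intervals without thresholds. Hence $0.95\le M\rho+(M+1)p$. Since $p\le3/4$, it follows that $M\ge1$ and $M\gtrsim1/(r+p)$. Give each chosen threshold $t$ a left bin $(t-\rho/2,t)$ and a right bin $(t,t+\rho/2)$. These bins are disjoint and lie in $[-3,3]$, where the Gaussian density is bounded below.

*The cone $\mathcal C$.* Divide every bin into $\lceil m\rho\rceil$ equal parts, and pair the left and right parts at each threshold. Keep only an initial segment of the sample, of independent Poisson length with mean $m/2$. This length exceeds $m$ with probability at most $e^{-cm}$. In a Poisson sample the parts are occupied independently, each with probability at least $c\min\{1,m\rho\}$. The expected number of pairs with both parts occupied is therefore at least

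$$
cM\lceil m\rho\rceil\min\{1,m\rho\}^2\gtrsim N(r).
$$

By Chernoff's bound, with the required probability there are $cN(r)$ disjoint pairs $(i,k)$ with $q_i<q_k$ and $w_k-w_i\le r$. Given $w$, each pair independently has $\zeta_i'-\zeta_k'\ge2$ with constant probability. Such a pair violates its order constraint by at least $r$, and so contributes at least $r^2/2$ to the squared distance. A second Chernoff bound finishes this case.

*The cone $\mathcal C_0$.* This cone is unchanged when all thresholds are rescaled. Let $b\in\mathcal C_0$ have multiplier $\alpha$, and let $t$ be a chosen threshold. If $(\alpha-a)t\le0$, every sample in the left bin with $\zeta_i'\ge2$ satisfies

$$
b_i\le\alpha t\le at,\qquad aw_i+r\zeta_i'\ge at+r .
$$

If $(\alpha-a)t\ge0$, the symmetric statement holds for the right bin and $\zeta_i'\le-2$. The choice of bins depends on $b$ only through whether $\alpha\ge a$. In each of the two cases, the number of these samples is binomial with mean at least $cmM\rho\gtrsim N(r)$. Chernoff's bound again applies. ∎

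We turn to Lemma 3. Each of the finitely many probabilistic assertions below fails with probability at most $Ce^{-D}$. The constants $c,C$ do not depend on $C_1$, which is chosen last. By convexity, it suffices to prove (4) at $t=\epsilon$.

**Step 1: Normalization.** The hypotheses give $\theta:=(1+\sigma)\sqrt{D/m}\le2C_1^{-1/2}$. We have

$$
\sqrt m\,\langle\chi,w\rangle=\sum_i|w_{2i-1}-w_{2i}|\,\mathbb I\{q_{2i-1}\ne q_{2i}\}.
$$

Two labels differ with probability at least $1/4$, and $\mathbb P(|w_1-w_2|\le1/5)<1/8$. Chernoff's bound therefore gives $\langle\chi,w\rangle\ge c\sqrt m$. Also $|\langle\chi,\zeta\rangle|\le C\sqrt D$. As $\theta$ is small,

$$
\frac{c\sqrt m}{1+\sigma}\le\ell(x)\le\|g\|\le2\sqrt m. \tag{6}
$$

Since $\|\chi\|\le1$, Gaussian concentration conditional on $(g,\xi)$ gives

$$
\sup_{v\in\mathcal D}|\ell(v^\perp)|\le C\sqrt D,\qquad|\ell(x'^\perp)|\le C\epsilon\sqrt D. \tag{7}
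$$

It follows that $2\le\ell(x')\le3\sqrt m$, and that

$$
|\langle x,v\rangle|\le C\theta\le1/2\quad\text{for all }v\in\mathcal D\cap\ker\ell. \tag{8}
$$

Put $\tau=\epsilon/2$. For $v\in\mathcal D$ with $|\langle x,v\rangle|\le1/2$, write

$$
x'+\epsilon v=\alpha(x+h),\qquad x'=\alpha_0(x+h_0),\qquad h,h_0\perp x .
$$

Then $\alpha,\alpha_0\in[0.9,1.1]$, $\tau\le\|h\|\le4\tau$ and $\|h_0\|\le\tau/2$. The vectors $h$ form a deterministic compact set $\mathcal H$, which we may assume nonempty, with $W(\mathcal H)\le C\epsilon\sqrt D$. If also $\ell(v)=0$, then (6) and (7) give

$$
\frac\alpha{\alpha_0}=\frac{\ell(x)+\ell(h_0)}{\ell(x)+\ell(h)}\ge1-C\theta\epsilon\ge\frac78. \tag{9}
$$

**Step 2: Growth in one random direction.** Let $\gamma\in\mathbb R^m$ be an independent standard Gaussian vector, and set

$$
\Gamma(t)=\mathbb E_\gamma f(g+t\gamma),\qquad G=\Gamma(\tau)-f(g).
$$

Put $r=\sqrt{s^2+\tau^2}$ and $\zeta'=(s\zeta+\tau\gamma)/r$. The function $\phi(b)=f(aw+b)$ is convex and vanishes at $0$, so $\phi(s\zeta')\le(s/r)\phi(r\zeta')$. Since $1-s/r\ge\tau^2/(2r^2)$,

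$$
f(g+\tau\gamma)-f(g)=\phi(r\zeta')-\phi(s\zeta)\ge\frac{\tau^2}{2r^2}\phi(r\zeta')+\big[\phi(s\zeta')-\phi(s\zeta)\big]. \tag{10}
$$

The vectors $w$, $\zeta'+\zeta$ and $\zeta'-\zeta$ are independent. Given the first two, the bracket is an odd $1$-Lipschitz function of $s(\zeta'-\zeta)$. This vector has independent centered Gaussian entries of variance $2s^2(1-s/r)\le\tau^2$. The bracket is therefore at least $-C\tau\sqrt D$.

We claim that

$$
\frac{\tau^2}{r^2}N(r)=\frac{m\tau^2}{(r+p)(r+\nu)}\ge cC_1(1+\sigma)^2D. \tag{11}
$$

For $\sigma\ge1$, the denominator is at most $9$ and $m\tau^2\ge C_1^2\sigma^2D/4$. For $\sigma<1$, the inequality $r\le\sigma+\tau$ bounds the denominator by

$$
2(\sigma+p)(\sigma+\nu)+\tau(p+\nu)+2\tau^2 .
$$

Each of these terms is at most $Cm\tau^2/(C_1D)$ by hypothesis. This proves (11), which also gives $N(r)\ge cC_1D$.

Apply Lemma 5 in (10), and use $|f(g+\tau\gamma)-\Gamma(\tau)|\le C\tau\sqrt D$. For large $C_1$ we obtain

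$$
G\ge c\sqrt{C_1}\,(1+\sigma)\,\epsilon\sqrt D. \tag{12}
$$

**Step 3: Growth in all directions.** We use Gordon's comparison in the form of [21, Theorem 3]. For compact sets $\mathcal H,\Psi$, a continuous function $\Xi$, and independent standard Gaussian $B,\gamma,\gamma'$,

$$
\begin{aligned}
&\mathbb P\Big(\min_{h\in\mathcal H}\max_{\psi\in\Psi}\big[\langle\psi,Bh\rangle+\Xi(h,\psi)\big]<t\Big)\\
&\qquad\le2\,\mathbb P\Big(\min_{h\in\mathcal H}\max_{\psi\in\Psi}\big[\|h\|\langle\gamma,\psi\rangle+\|\psi\|\langle\gamma',h\rangle+\Xi(h,\psi)\big]\le t\Big).
\end{aligned}
$$

Condition on $(g,\xi)$ satisfying (12). Let $\Psi$ be the intersection of the polar cone with the unit ball, so that $f(b)=\max_{\psi\in\Psi}\langle\psi,b\rangle$. Take $\Xi=\langle\psi,g\rangle$. The first min-max is $\min_hf(g+Bh)$, and the second is at least

$$
\min_{h\in\mathcal H}f(g+\|h\|\gamma)-\sup_{h\in\mathcal H}|\langle\gamma',h\rangle| .
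$$

By concentration, the supremum is at most $C\epsilon\sqrt D$, and $f(g+\tau\gamma)\ge f(g)+G-C\epsilon\sqrt D\ge f(g)$. Convexity then gives $f(g+t\gamma)\ge f(g+\tau\gamma)$ for all $t\ge\tau$. Hence

$$
\min_{h\in\mathcal H}f(g+Bh)\ge f(g)+G-C\epsilon\sqrt D. \tag{13}
$$

The function $\Gamma$ is convex and $\|h_0\|\le\tau/2$, so concentration also gives

$$
f(g+Bh_0)\le f(g)+G/2+C\epsilon\sqrt D. \tag{14}
$$

For $v\in\mathcal D\cap\ker\ell$, we combine (9), (13) and (14) to get

$$
\frac{F(x'+\epsilon v)-F(x')}{\alpha_0}\ge\frac38G-C\theta\epsilon f(g)-C\epsilon\sqrt D .
$$

Since $f(g)\le2\sqrt m$, the subtracted terms total at most $C(1+\sigma)\epsilon\sqrt D$. By (12), the right side exceeds $2\epsilon$ when $C_1$ is large. ∎

## Appendix C. Proof of Lemma 1

Let $P,Q$ have degree at most $k$. The real or imaginary part of $(P/Q)(e^{-j\theta})$ is a ratio $U/V$ of real trigonometric polynomials of degree at most $k$, with $V=|Q|^2$. On $[0,2\pi)$, $V$ has at most $k$ distinct zeros. The function $U'V-UV'$ either vanishes identically or has at most $4k$ zeros. The samples of $U/V$ thus form at most $5k+1$ monotone runs, and so $\mathcal R_{5K}\subset\mathcal M$.

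If $z=e^{j2\pi f}$ and $z^n\ne1$, then

$$
(\mathcal Fv(f))_i=\frac{1-z^n}{\sqrt n\,(1-z\omega_i)}. \tag{15}
$$

Hence $\Sigma_K$ lies in the closure of $\mathcal R_K$. Since $\mathcal R_{4K}-\mathcal R_K\subset\mathcal R_{5K}$ and $\mathcal M$ is closed, $\mathcal R_{4K}-\Sigma_K\subset\mathcal M$. The two norms agree on $\mathcal M$, which proves the first claim.

The set $\mathcal M$ is a union of at most $(4en/J)^J$ convex cones, one for each choice of runs and directions. The projection of a standard Gaussian vector onto the monotone cone in $\mathbb R^l$ has expected squared norm $\sum_{i\le l}1/i\le\log(el)$ [22]. For each of our cones, this expectation is thus at most $J\log(2en/J)$, by concavity. Norms of projections are $1$-Lipschitz, so their expected maximum is at most

$$
\sqrt{J\log(2en/J)}+\sqrt{2J\log(4en/J)}\lesssim\sqrt d .
$$

Taking the convex hull does not change the width.

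Finally, consider the directed graph with vertices $(i,k)$, $0\le i\le2n$, $0\le k\le J$. For $i<i'$, join $(i,k)$ to $(i',k+1)$ by two arcs, one for each direction of monotonicity. For an arc $e$, let $\mathcal M_e$ be the cone of sequences supported on $(i,i']$ and monotone there in that direction, and let $\Pi_e$ be the projection onto it. In Fourier coordinates, the unit ball equals

$$
\Big\{\sum_ev_e:\ v_e\in\mathcal M_e,\ \sum_e\frac{\|v_e\|^2}{\pi_e}\le1,\ \pi\text{ a unit flow from }(0,0)\text{ to }(2n,J)\Big\},
$$

where $v_e=0$ if $\pi_e=0$. Indeed, this set is convex and contains the atoms. By Cauchy–Schwarz and path decomposition, its support function at $\gamma$ is at most the maximum over paths of $(\sum_{e\in\text{path}}\|\Pi_e\gamma\|^2)^{1/2}$. That maximum is the support function of the atoms. The display is a second-order cone representation of polynomial size. ∎

## Appendix D. Proof of Lemma 2

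We may assume $\delta=1$ and $2K\le n$. Cauchy–Schwarz gives $|s_i-(\mathcal Fu')_i|^2\le V_i/U_i$, so $\|u-u'\|\le10$. On the unit circle, $z^{2K-1}\sum_kP_k\overline{Q_k}$ and $z^{2K-1}\sum_k|Q_k|^2$ are polynomials of degree less than $4K$. Also $U_i>0$, so $u'\in\mathcal R_{4K}$.

Now suppose that $\|u-x\|\le1$ with $x\in\Sigma_K$. We first move the frequencies of $x$ away from the grid $\mathbb Z/n$. Put $\rho=1/(2\pi n(1+\|s\|))$. For each frequency, the shifts in $[0,\rho]$ that place it within $\rho/(4K)$ of the grid have measure at most $\rho/(2K)$. Some common shift avoids all $K$ of these sets, and it changes $x$ by at most $2\pi n\rho\|x\|\le1$. By (15), there are therefore polynomials $P_*,Q_*$ of degree at most $K$ with

$$
e_i:=s_i-\frac{P_*(\omega_i)}{Q_*(\omega_i)},\qquad\sum_i|e_i|^2\le4,\qquad(\rho/K)^K\le|Q_*(\omega_i)|\le2^K .
$$

Let $H^*$ be the restriction of $H$ to the $K$-dimensional space $\{(hP_*,hQ_*):\deg h<K\}$. On this space, $s_iQ(\omega_i)-P(\omega_i)=e_iQ(\omega_i)$.

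An update adds to $H$ a positive semidefinite form whose trace relative to $H$ is at least $\sum_iV_i/(SU_i)=1$. Hence $\det H$ at least doubles. For an orthonormal basis of the subspace, the sum of $|Q(\omega_i)|^2$ is at most $U_i$. The relative trace on the subspace is thus at most $\sum_i(|e_i|^2+1/n)/S\le1/20$. After $t$ updates,

$$
\log\frac{\det H_t}{\det H_0}\ge t\log2,\qquad\log\frac{\det H_t^*}{\det H_0^*}\le\frac t{20}. \tag{16}
$$

Let $\Lambda$ be the sum of the logarithms of the $K$ largest weights at this time. Each term of the Cauchy–Binet expansion of $\det H_t$ contains $4K$ weights, with each index used at most twice. Therefore

$$
\log(\det H_t/\det H_0)\le4\Lambda. \tag{17}
$$

Next, $H_t^*(h)=\sum_i\beta_i\mu_i|h(\omega_i)|^2$, where $\mu_i=(|e_i|^2+1/n)|Q_*(\omega_i)|^2$. Use the monomial basis for $h$, and keep only the Cauchy–Binet term with the $K$ largest weights. Its squared Vandermonde determinant is at least $n^{-K^2}$, because the nodes are $1/n$-separated. Hadamard's inequality gives $\det H_0^*\le(n\max_i\mu_i)^K$. Hence

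$$
\log\frac{\det H_t^*}{\det H_0^*}\ge\Lambda-T_0,\qquad T_0=K^2\log n+K\log\frac{n\max_i\mu_i}{\min_i\mu_i}\lesssim K^2\log\big(n(2+\|s\|)\big). \tag{18}
$$

Together, (16)–(18) give $t\log2\le t/5+4T_0$. Thus $t\le9T_0$. ∎

## Appendix E. Proof of Theorem 3

Part (a) follows from the proof of (5), with $\nu=0$ and $x'=x^\star$. That proof applies because $1/m\le1/L\le p\le3/(2L)$.

For part (b), write $x=x^\star$, $\Delta_k=\Delta_k(g)$ and $\Lambda=|\mathcal S|\asymp\log(e+1/\kappa)$. The constants below are independent of $c_0$, which is chosen last. They can be chosen so that the failure probabilities total at most $1/4$. Every $\mu\in\mathcal S$ satisfies

$$
\sigma\le\sqrt\kappa\,\mu,\qquad L(m\mu)^2\ge L\kappa\ge d/\kappa. \tag{19}
$$

Since $\sigma\le1$ and $m\ge Cd$, the proofs of (6) and (8) apply with $D\asymp d$. They give $\|g\|\le2\sqrt m$ and $\alpha:=\sqrt m/\ell(x)\in[1/2,\alpha_1]$ for a universal $\alpha_1$. They also give $|\langle x,v\rangle|\le C\sqrt{d/m}\le1/2$ on $\mathcal D_K\cap\ker\ell$.

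**Step 1: Counting small gaps.** Let $t_k$ be the threshold between cells $k$ and $k+1$, on the scale of $g_i+\sigma\xi_i$. If $\Delta_k\le t$ with $t\ge0$, two inputs $i,i'$ lie on opposite sides of $t_k$, at distance at most $t+\sigma|\xi_i-\xi_{i'}|$ from each other. Given $\xi$, the inputs are independent with bounded densities. A union bound over pairs yields

$$
\mathbb E\,\#\{k:\Delta_k\le t\}\le CLm^2(t+\sigma)^2 .
$$

By Markov's inequality,

$$
\#\{k:\Delta_k<0\}\le CL\kappa^2,\qquad\sum_{\mu\in\mathcal S}\mu^{-2}\,\#\{k:\Delta_k\le4\mu\}\le CLm^2\Lambda. \tag{20}
$$

For a lower bound, note that $L\ge d/\kappa^2$ is large. By balance, at least $cL$ odd thresholds lie in $[-2,2]$, and every cell has length at least $1/L$. On each side of these thresholds take a bin of length $\mu/(4\alpha_1)$. If both bins contain a sample with $|\xi_i|\le1$, then $\Delta_k\le\mu/(2\alpha_1)+2\sigma\le\mu/\alpha_1$.

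In a Poisson subsample as in Lemma 5, these events are independent over $k$, and each has probability at least $c(m\mu)^2$. Apply Chernoff's bound and discard the negative gaps, whose number is negligible by (19) and (20). We obtain

$$
|I_\mu|\ge cL(m\mu)^2,\qquad I_\mu:=\{k:0\le\Delta_k\le\mu/\alpha_1\}. \tag{21}
$$

This holds for all $\mu\in\mathcal S$ at once, since $\sum_\mu e^{-cL(m\mu)^2}$ is small by (19).

**Step 2: Expanding the loss.** Condition on $(g,\xi)$. Let $i_k,i_k'$ be the indices attaining the maximum and minimum in $\Delta_k$. These pairs are disjoint, because $k$ is odd. Write

$$
X_k(v)=(Bv)_{i_k'}-(Bv)_{i_k}=\langle x,v\rangle\Delta_k+\langle Z_k,v\rangle .
$$

The $Z_k/\sqrt2$ are independent standard Gaussian vectors on the orthogonal complement of $x$. Moreover, $\Delta_k(g+\epsilon Bv)\le\Delta_k+\epsilon X_k(v)$.

The remainder $\varphi(t+h)-\varphi(t)-\varphi'(t)h$ is always nonnegative, and it is at least $\frac12\min\{h^2,1\}$ when $|t|\le1$. Put $\bar x=x/\ell(x)$ and $\bar\epsilon=\epsilon/\ell(x)$. If $\alpha_1\epsilon\le\min\mathcal S$, then

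$$
F_1(\bar x+\bar\epsilon v)-F_1(\bar x)\ge\alpha\epsilon\sum_k\psi_kX_k(v)+\sum_{\mu\in\mathcal S}\frac{\alpha^2\epsilon^2}{2\mu^2}\sum_{k\in I_\mu}\min\{X_k(v)^2,1\}, \tag{22}
$$

where $\psi_k=\sum_\mu\mu^{-1}\varphi'(\alpha\Delta_k/\mu)$.

**Step 3: Bounding the two terms.** We have $|\varphi'|\le4$, and $\varphi'(\alpha\Delta_k/\mu)=0$ unless $\Delta_k\le4\mu$. Summing a geometric series gives $\psi_k^2\le64\sum_\mu\mu^{-2}\mathbb I\{\Delta_k\le4\mu\}$. So $\|\psi\|^2\le CLm^2\Lambda$ by (20). Using Gaussian concentration and $\sum_k\Delta_k^2\le2\|g\|^2\le8m$, we get

$$
\Big|\sum_k\psi_kX_k(v)\Big|\le C\|\psi\|\sqrt d\le C\sqrt{dLm^2\Lambda}\quad\text{on }\mathcal D_K\cap\ker\ell .
$$

For the second term, consider $v\in\mathcal D_K$ with $|\langle x,v\rangle|\le1/2$. The sum $\sum_{k\in I_\mu}\min\{\langle Z_k,v\rangle^2,1\}$ has mean at least $c|I_\mu|$. By symmetrization and contraction, its expected maximal deviation over these $v$ is at most $C\sqrt{d|I_\mu|}$. By (19) and (21), this is at most $C\sqrt\kappa\,|I_\mu|$.

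The bounded differences inequality now shows that the sum is at least $c|I_\mu|/2$ for all these $v$, except with probability $e^{-c'|I_\mu|}$ for a universal $c'>0$. These probabilities have a small sum over $\mu$. Replacing $\langle Z_k,v\rangle$ by $X_k(v)$ changes each summand by only $O(1/m)$. The right side of (22) is therefore at least

$$
c\,\epsilon^2Lm^2\Lambda-C\epsilon\sqrt{dLm^2\Lambda}.
$$

Take $\epsilon=C_3\sqrt{d/(Lm^2\Lambda)}$, with $C_3$ so large that this exceeds $1$. Then $\epsilon\le C_3\kappa/m$, so $\alpha_1\epsilon\le\min\mathcal S$ once $c_0$ is small. Also $\bar\epsilon\ge m^{-3}$, since $L\le m$ and $\Lambda\lesssim\log m$. By convexity, the hypothesis of Lemma 4 holds for $F_1$. The error is thus at most $220\epsilon\lesssim\mathcal E_{\rm un}$. ∎

## Appendix F. Proof of Theorem 1

**Upper bounds.** Theorem 3(a) covers known quantizers. When $p\asymp1/L$ and $L\le m$, the bound (2) is of order $\mathcal E_{\rm kn}+m^{-1}\sqrt{d/L}$. Theorem 2 therefore covers unknown quantizers when $\kappa>c_0$, and Theorem 3(b) covers $\kappa\le c_0$.

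**Reduction of the lower bounds.** The vectors $e_k=v(k/n)/\sqrt n$, $0\le k<n$, are orthonormal over $\mathbb C$. There is a $c$-separated set $\mathcal H$ of unit vectors, each a combination of at most $K-1$ of $e_1,\dots,e_{n-1}$, with

$$
\log|\mathcal H|\ge\max\{cd,\log16\}.
$$

For bounded $d$, take sixteen equally spaced phases of $e_1$. Otherwise use [23, Lemma 4.10]: for $1\le k\le N/4$, there are $\exp(ck\log(N/k))$ binary vectors of length $N$ and weight $k$ at pairwise Hamming distance at least $k/2$. We take $N=n-1$ and $k=\min\{K-1,\lfloor N/4\rfloor\}$.

For $0<\epsilon\le1/2$, let $x^\star=\sqrt{1-\epsilon^2}\,e_0+\epsilon h$ with $h$ uniform in $\mathcal H$. The quantizer is either fixed or drawn independently from a prior. After multiplication by $\sqrt2$, the $2m$ real quantizer inputs are

$$
w+\epsilon\gamma+\sigma\xi=w+r\zeta,\qquad r=\sqrt{\epsilon^2+\sigma^2}.
$$

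Here $w$ comes from $Ae_0$ and has independent $\mathcal N(0,1-\epsilon^2)$ entries, while $\gamma$ comes from $Ah$. For each $h$, the vectors $\gamma,\xi$ are standard Gaussian and $w,\gamma,\xi$ are independent. Using the law of $y$ given $w$ as a reference measure, we obtain

$$
I(h;A,y)\le I(\gamma;y\mid w)\le\frac{\epsilon^2}{r^2}\,I(\zeta;y\mid w). \tag{23}
$$

The second inequality uses the following form of Gaussian entropy decay [24, Section 5.2]. The channel $Z\mapsto\varrho Z+\sqrt{1-\varrho^2}\,Z'$, with $Z'$ an independent standard Gaussian vector, multiplies relative entropy to the standard Gaussian by at most $\varrho^2$. We apply this to the law of $\zeta$ given $(w,y)$, with $\varrho=\epsilon/r$.

If $I(h;A,y)$ is at most a small constant times $d$, Fano's inequality shows that every estimator has error at least $c\epsilon$ with probability at least $1/2$.

**Known quantizer.** The unquantized channel gives $I(\gamma;y\mid w)\le m\epsilon^2/\sigma^2$. Let $\mathsf h$ be the binary entropy and $\Phi$ the normal distribution function. Given $w_i$, the comparison of input $i$ with a threshold $t$ has conditional entropy

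$$
\mathbb E\,\mathsf h\big(\Phi((w_i-t)/r)\big)\le r\int_{\mathbb R}\mathsf h(\Phi(u))\,du\le Cr .
$$

Summing over inputs and thresholds gives $I(\zeta;y\mid w)\le CmLr$. Hence

$$
I(h;A,y)\le Cm\min\{\epsilon^2/\sigma^2,\ L\epsilon^2/\sigma,\ L\epsilon\}.
$$

We may therefore take $\epsilon=c\min\{1,\mathcal E_{\rm kn}\}$. The resulting lower bound also applies to $R(\mathfrak Q_L)$.

**Unknown quantizer.** Draw the thresholds independently, with $t_k$ uniform on the window between the $(k-\frac14)/L$ and $(k+\frac14)/L$ quantiles of $\mathcal N(0,1+\sigma^2)$. The quantizer always belongs to $\mathfrak Q_L$. Each window has length at least $1/L$ and probability $1/(2L)$.

Let $Y^k\in\{0,1\}^{2m}$ record the comparisons with $t_k$. These vectors determine $y$ and are independent given $(w,\zeta)$. Since the $\zeta_i$ are independent too,

$$
I(\zeta;y\mid w)\le\sum_kI(\zeta;Y^k\mid w)\le\sum_{k,i}I(\zeta_i;Y^k\mid w,\zeta_{-i}), \tag{24}
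$$

where the subscript $-i$ omits coordinate $i$.

Fix $k$ and $i$. The other inputs cut the $k$th window into gaps. Their comparisons are independent of $(w_i,\zeta_i)$ and reveal only which gap contains $t_k$. Given this information, $t_k$ is uniform on that gap, whose length we call $\Delta$. Each gap is selected with probability proportional to its length, so

$$
\mathbb E\frac1\Delta=\frac{\mathbb E[\text{number of gaps}]}{\text{window length}}\le L\Big(1+\frac mL\Big)\le2m. \tag{25}
$$

Translate the gap to $[0,\Delta]$, and let $u$ be the translated value of $w_i$. Given $\zeta_i$, the remaining comparison is a Bernoulli variable with parameter $X=\min\{1,(u+r\zeta_i)_+/\Delta\}$. Let $\iota(u)$ be its mutual information with $\zeta_i$. Bounding relative entropy by the chi-squared divergence gives

$$
\iota(u)\le\frac{\mathbb E(X-b)^2}{b(1-b)}\qquad\text{for every }b\in(0,1).
$$

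For $u\le r$, take $b=(\mathbb EX^2)^{1/2}$. This gives $\iota(u)\le4b$ when $b\le1/2$, and the same bound is trivial otherwise. Thus

$$
\int_{-\infty}^r\iota(u)\,du\le\frac4\Delta\int_{-\infty}^r\big(\mathbb E(u+r\zeta_i)_+^2\big)^{1/2}du\le\frac{Cr^2}\Delta .
$$

For $r<u\le\Delta/2$, the choice $b=u/\Delta$ gives $\iota(u)\le2r^2/(u\Delta)$. Since $\iota(u)=\iota(\Delta-u)$,

$$
\int_{\mathbb R}\iota(u)\,du\le\frac{Cr^2}\Delta\log\Big(e+\frac\Delta r\Big).
$$

The density of $w_i$ is at most $1$, and $t\mapsto t\log(e+1/t)$ is increasing and concave. By Jensen's inequality and (25), each summand on the right of (24) is at most $Cmr^2\log(e+1/(mr))$. Then (23) gives

$$
I(h;A,y)\le CLm^2\epsilon^2\log\Big(e+\frac1{mr}\Big).
$$

Put $\Lambda=\log(e+1/\kappa)$ and $\epsilon=c_1\mathcal E_{\rm un}$, with $c_1\le1/2$. Then $mr\ge c_1\kappa/(2\sqrt\Lambda)$, so the last logarithm is at most $C\Lambda\log(e/c_1)$. Hence $I(h;A,y)\le Cc_1^2\log(e/c_1)\,d$. For small $c_1$, Fano's inequality gives $R(\mathfrak Q_L)\gtrsim\mathcal E_{\rm un}$. ∎
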